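# Sharp Smoothness Limits of the Wasserstein Autoencoder on Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The regeneration guarantee of Chakrabarty and Das for the Wasserstein Autoencoder (WAE) compares the decoder with an ideal map that carries the latent law onto the input law. For a positive $\alpha$-Hölder density on a convex support, that map is asserted to be $(\alpha+1)$-Hölder. We determine how smooth it can be. For $k$ latent and $d$ input dimensions, with $k\ge d\ge2$, the critical Hölder exponent over smooth positive densities on convex bodies is
$$\max\Big\{\frac kd,\ \frac{k-2}{d-1}\Big\}.$$
The obstruction is the uniform law on one explicit convex body, and it applies to all transport maps, optimal or not. A construction based on volume-preserving folds attains every smaller exponent from a fixed latent law. The asserted regularity therefore fails in equal dimensions for every $\alpha>0$, and the threshold latent dimension for recovering it is $(\alpha+1)(d-1)+\min\{\alpha+1,2\}$.

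## 1 Introduction

A Wasserstein Autoencoder [1] has two tasks. Its encoder $E$ should turn the input law $\mu$ into a prescribed latent law $\rho$, and its decoder $D$ should turn the encoded law back into $\mu$. Chakrabarty and Das [2] analyse the two tasks together. Their argument passes through an exact decoder, that is, a map $T$ with $T_\#\rho=\mu$.

Lemma 3 of [2] states that $T$ can be taken in the Hölder class $\mathcal H^{\alpha+1}$ when $\rho$ is smooth and compactly supported and $\mu$ has a positive $\mathcal H^\alpha$ density on a compact convex set. This smoothness is their reason for expecting a network to approximate $T$ well. Their hypotheses do not restrict the boundary of the support or the latent dimension, and the conclusion does not require $T$ to be an optimal transport map. We ask for the best statement available under this freedom.

Our findings are as follows.

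* There is a convex body in $\mathbb R^d$ whose uniform law has an exact decoder of smoothness $\beta>1$ only if $k\ge\beta(d-1)+\min\{\beta,2\}$ (Theorem 1). The latent law may be any smooth positive density on a cube, ball, sphere or torus, or any finite mixture of these.
* Below this dimension, the latent and reconstruction errors cannot both tend to zero over a Hölder ball of decoders. Most convex bodies, in the sense of Baire category, are as bad as the example (Corollary 1).
* Above this dimension, one fixed latent law regenerates every positive, sufficiently smooth density on every convex body (Theorem 2). Each additional derivative costs $d$ latent dimensions up to the second, and $d-1$ afterwards.

## 2 Related Work

Lemma 3 of [2] also appears in the analysis of generative adversarial networks by Chen, Liao, Zha and Zhao [3]. Both papers attribute it to Caffarelli [4], whose theorem concerns interior regularity in equal dimensions. Regularity up to the boundary has been proved under conditions on the boundary [5, 6]. The strongest results we know are those of Collins and Tong [7]. For positive Hölder densities, they show that the Brenier map between arbitrary convex domains is $(1-\varepsilon)$-Hölder, and that it has a Hölder derivative when the boundaries have Hölder normals. As they recall, it need not be Lipschitz in general. Such counterexamples concern one particular map. They leave open the use of other maps, other latent laws and more latent coordinates, all of which our lower bound covers.

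Some statistical analyses assume outright that the input is a smooth image of a uniform latent law [8]. Our results give the latent dimension at which models of this kind, with finitely many components, contain the smooth densities on convex bodies. The complementary range $k<d$ has been studied through approximation by networks [9] and Hölder surjections [10].

Several of our tools have classical origins. Smooth maps with large sets of critical values go back to Whitney [11] and Kaufman [12], and we use Yomdin's quantitative Sard theorem [13] to limit them. Our rough boundary points are related to Zamfirescu's points of infinite upper curvature [14]. Folding is a familiar device for symplectic embeddings [15], and composing volume-preserving maps at rapidly decreasing scales is in the spirit of Anosov and Katok [16].

## 3 Preliminaries

### 3.1 Notations

Throughout, $d\ge2$ and $m=d-1$. A convex body is a compact convex set with nonempty interior. We write $|A|$ for Lebesgue measure and $\nabla^a$ for derivatives of order $a$. Smooth means $C^\infty$. The class $\mathcal H^\beta$ consists of the maps with $\lceil\beta\rceil-1$ derivatives, the last being Hölder of order $\beta-\lceil\beta\rceil+1$. On a closed domain, regularity is meant up to the boundary. Positive constants $c,C$ may change from line to line.

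**Definition 1 (Regular Latent Law).** A law $\rho$ on a Euclidean space is *regular of dimension $k$* if it is a finite mixture of images of the uniform law on $[0,1]^k$ under smooth maps $\Psi_i$. It is *weakly regular* if the uniform laws may be replaced by densities that are continuous and positive on $(0,1)^k$. A decoder $T$ is of class $\mathcal H^\beta$ if every $T\circ\Psi_i$ is, and its norm is the largest of their norms.

Smooth positive densities on cubes, balls, spheres and tori are regular: cut the support into curved cubes and apply (F1) below. Smooth bump densities that are positive inside a ball or a cube are weakly regular. Some restriction on $\rho$ is needed, since $\rho=\mu$ admits the identity as a decoder.

**Definition 2 (Critical Smoothness).** For $k\ge d$, let $\beta^*(k,d)$ be the supremum of those $\beta$ for which every smooth positive density on a convex body in $\mathbb R^d$ equals $T_\#\rho$ for some regular $\rho$ of dimension $k$ and some $T\in\mathcal H^\beta$.

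### 3.2 Rearrangements and Critical Values: A Brief Exposition

We use four known facts.

**(F1)** For $\beta\ge1$, a positive density in $\mathcal H^\beta([0,1]^k)$ is the image of the uniform law under an $\mathcal H^\beta$ map. This is the Knothe–Rosenblatt map, the inverse of the triangular map of conditional distribution functions.

**(F2)** (Moser [17].) Suppose two smooth positive densities on a connected open set $O$ have the same mass and agree outside a compact set. Then a smooth diffeomorphism, compactly supported in $O$, carries one to the other.

Consequently, let $O$ be cut into finitely many cells of positive mass with null boundaries. A compactly supported smooth diffeomorphism then moves them to cells of equal mass. To see this, equalize the masses by altering the density inside the cells, and apply the theorem.

**(F3)** (Dacorogna–Moser [18].) Let $\alpha>0$ be a non-integer. A positive $\mathcal H^\alpha$ function of mean one on a closed ball is the Jacobian determinant of an $\mathcal H^{\alpha+1}$ diffeomorphism of the ball.

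**(F4)** (Yomdin [13].) Let $P$ be a real polynomial of degree at most $J$ on a cube of side $r$ in $\mathbb R^k$. Then $P(\{|\nabla P|\le\varepsilon\})$ is covered by $C(k,J)$ intervals of length $\varepsilon r$.

Apply this to the Taylor polynomials of the coordinates of $T\in\mathcal H^\beta$, $\beta>1$. It follows that the values of $T$ at the zeros of $\nabla T$ in a cube of side $r$ are covered by $C$ balls of radius $r^\beta$.

### 3.3 Problem Setup

The $f$-WAE loss of [2], with Euclidean cost and a probabilistic encoder, is
$$W_1\big(\mu,(D\circ E)_\#\mu\big)+\lambda\,\|E_\#\mu-\rho\|_{TV},\qquad\lambda>0. \tag{1}$$
If it vanishes, then $D_\#\rho=\mu$. Conversely, if $D_\#\rho=\mu$, it vanishes when $E(x)$ is the conditional law of $Z\sim\rho$ given $D(Z)=x$. Thus $\beta^*$ is the critical smoothness of decoders with zero loss.

## 4 Theoretical Analysis

We first construct the obstruction and then show that it is sharp. The input laws are those of [2].

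**Assumption 1.** The law $\mu$ is supported on a convex body $K\subset\mathbb R^d$. Its density belongs to $\mathcal H^\alpha(K)$, $\alpha>0$, and is bounded away from zero.

Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and set
$$\psi(u)=\sum_{j\ge1}2^{-j}|u-q_j|,\qquad \phi(x)=\sum_{i=1}^m\psi(x_i),$$
$$K_0=\{(x,t):x\in[0,1]^m,\ \phi(x)\le t\le d\}.$$
The uniform law $\mu_0$ on $K_0$ satisfies Assumption 1 for every $\alpha$.

**Theorem 1.** *Let $\beta>1$, $T\in\mathcal H^\beta$ and $T_\#\rho=\mu_0$.*

*(i) If $\rho$ is regular of dimension $k$, then $k\ge\beta(d-1)+\min\{\beta,2\}$.*

*(ii) If $\rho$ is weakly regular of dimension $k$, then $k\ge\beta(d-1)+1$.*

After composing with the maps $\Psi_i$, we may take the latent space to be a finite disjoint union of cubes. By continuity $T$ maps it onto $K_0$, and $k\ge d$ because $T$ is Lipschitz. Write
$$b=\min\{\beta,2\},\qquad h(x,t)=t-\phi(x),\qquad \Gamma=\{(x,\phi(x)):x\in(0,1)^m\}.$$
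The depth $h$ is concave and Lipschitz. Proofs of all lemmas are in the Appendix.

**Lemma 1.** *There is a dense set of points $P\in\Gamma$, called rough, at which $h$ is differentiable and the following holds. If an $\mathcal H^b$ curve $[0,\varepsilon]\to K_0$ starts at $P$ with velocity $V\ne0$, then $\nabla h(P)\cdot V>0$.*

**Lemma 2.** *Let $Z$ be a compact subset of $\{\nabla T=0,\ h\circ T=0\}$ near which the latent density is bounded below. Then $T(Z)$ has Hausdorff dimension at most $(k-b)/\beta$.*

A decoder might avoid critical points by entering $K_0$ transversally from a face of a latent cube. To study this, suppose that $\rho$ is regular and that
$$P\text{ is rough and }\nabla T\ne0\text{ everywhere on }T^{-1}(P). \tag{2}$$
Let $T(z)=P$ and $\partial_iT(z)\neq0$. By Lemma 1, $z_i\in\{0,1\}$, since otherwise both $\pm\partial_iT(z)$ would be initial velocities. Use coordinates $(y,w)$ near $z$, where $y$ lies in that facet and $w\ge0$ is the distance from it. All supergradients of $h$ near $P$ are close to $\nabla h(P)$. Hence, on a small box $Y_a\times[0,\varepsilon)$ around $z$, the function $w\mapsto h(T(y,w))$ increases at a rate between $c$ and $C$.

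Cover $T^{-1}(P)$ by finitely many such boxes. Choose smooth $\chi_a\ge0$, compactly supported in them, whose sum is the latent density on the preimage of a neighbourhood of $P$. On the disjoint union of the $Y_a$, define
$$\nu=\chi_a(y,0)\,dy,\qquad h_0(y)=h(T(y,0)),$$
and let $X(y)\in\mathbb R^m$ be the first $m$ coordinates of $T(y,0)$.

**Lemma 3.** *Under (2), there is an open cube $I_0\subset\mathbb R^m$ around the projection of $P$ with the following property. For every closed box $I\subset I_0$ with sides at least $s>0$, and all small $t\in(0,s]$,*
$$\nu(X\in I,\ h_0\le2t)\le C|I|, \tag{3}$$
$$\nu(X\in I,\ 0<h_0\le t)\le C|I|\,(t^{b-1}+t/s). \tag{4}$$
*Moreover, $\nu(X\in I,\ h_0=0)>0$.*

The idea behind (4) is that each curve $w\mapsto T(y,w)$ starting at positive depth makes the density increase with depth. Since the density is constant, there can be few such curves.

**Lemma 4.** *Under (2), some $Y_a$ contains a closed $(k-1)$-dimensional cube $Y$ with $\nu\ge c\,dy$ on $Y$ and $X(Y)\subset I_0$, such that $F=\{y\in Y:h_0(y)=0\}$ has positive measure. Furthermore, $h_0\le C\operatorname{dist}(\cdot,F)^b$ on $Y$, and $\nabla X=0$ almost everywhere on $F$.*

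**Proof of Theorem 1.** (i) Suppose first that no point satisfies (2). The compact set $T(\{\nabla T=0,\ h\circ T=0\})$ then contains all rough points, and hence all of $\Gamma$. Lemma 2 gives $m\le(k-b)/\beta$, as required.

Now suppose that (2) holds. A $C^1$ function has zero gradient almost everywhere on its zero set. By Lemma 4, all derivatives of $X$ of orders $1,\dots,\lceil\beta\rceil-1$ therefore vanish almost everywhere on $F$.

Cut $Y$ into cubes of small side $r$. At least $cr^{1-k}$ of them meet $F$ in positive measure. On these cubes, $|\nabla X|\le Cr^{\beta-1}$ and $h_0\le Cr^b$. By (4), applied to a fixed box containing $X(Y)$, their parts outside $F$ have total measure at most $Cr^{b(b-1)}$. So one of them, $Q$, satisfies
$$|Q\setminus F|\le Cr^{b(b-1)}|Q|.$$
Let $X_Q$ be the mean of $X$ on $Q$. The Poincaré inequality gives
$$\frac1{|Q|}\int_Q|X-X_Q|\le\frac{Cr}{|Q|}\int_{Q\setminus F}|\nabla X|\le Cr^{\beta+b(b-1)}.$$
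Thus $X$ sends a subset of $Q\cap F$ of measure at least $|Q|/4$ into a cube of side $Cr^{\beta+b(b-1)}$. By (3),
$$r^{k-1}\le Cr^{m(\beta+b(b-1))}.$$
Letting $r\to0$, we obtain
$$k\ge m\beta+1+b(b-1)=m\beta+b+(b-1)^2\ge m\beta+b.$$

(ii) For each closed face $G$ of a latent cube, including the cube itself, let $Z_G$ be the compact set where the derivative of $T|_G$ vanishes. By Lemma 1, a preimage of a rough point that lies in the relative interior of $G$ belongs to $Z_G$. Hence $\Gamma\subset\bigcup_GT(Z_G)$.

By (F4), proper faces contribute dimension at most $(k-1)/\beta$. The remaining points of $\Gamma$ come from the open cubes. Exhausting these by compact sets, Lemma 2 bounds the dimension of that contribution by $(k-b)/\beta$. So $m\le(k-1)/\beta$. ∎

**Corollary 1.** *Let $\beta>1$ and $k<\beta(d-1)+\min\{\beta,2\}$.*

*(i) For every regular $\rho$ of dimension $k$ and every $R>0$, there is $\zeta>0$ such that*
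$$W_1\big((D\circ E)_\#\hat\mu_n,\mu_0\big)+2R\,\|E_\#\hat\mu_n-\rho\|_{TV}\ge\zeta$$
*for every empirical measure $\hat\mu_n$, every encoder, and every decoder with $\sup|D|\le R$ and $\|D\|_{\mathcal H^\beta}\le R$.*

*(ii) The convex bodies whose uniform law is an $\mathcal H^\beta$ image of some regular law of dimension $k$ form a meagre set in the Hausdorff metric.*

**Remark.** For $k\le d$, Theorem 1 excludes every $\beta>1$, even for a latent bump density. Lemma 3 of [2], with Hölder norms taken up to the boundary as they are there, thus fails for every $\alpha>0$. Interior regularity is unaffected.

We turn to the construction. A *Lipschitz box* is a set
$$\Omega=\{(x,t):x\in[0,1]^m,\ \phi(x)\le t\le1\},$$
where $\phi$ is now any Lipschitz function with $\max\phi<1$. From here on, $h\in[0,1]$ is a coordinate that plays the role of a smoothed depth. Let $\mathcal T=\{w\in[0,1]^2:w_1+w_2\le1\}$.

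**Definition 3 (Admissibility).** Fix $\gamma>1$ and $1-1/\gamma\le\theta<1$. A function $F(x,h,w)$ on $[0,1]^m\times[0,1]\times\mathcal T$ is *admissible* if it is $\theta$-Hölder, is smooth for $h>0$, and satisfies
$$|\nabla_{x,h}^a\nabla_w^eF|\le C_{a,e}\,h^{-a-e/\gamma}\qquad(a,e\ge0).$$

We set $h=g(u)$ with $u$ uniform on $[0,1]$, in one of two cases. Here $\ell\ge2$ is an integer and $\kappa=m+\ell$.

* **(P)** $g(u)=u$, and $\gamma^*=\kappa/(m+1)$.
* **(L)** $g$ is a smooth diffeomorphism of $(0,1]$ equal to $e^{-1/u}$ near $0$, with $g(0)=0$, and $\gamma^*=\kappa/m$.

**Lemma 5.** *In either case, let $1<\beta<\theta\gamma$ and $\gamma<\gamma^*$. There are an even integer $p$ and a continuous map*
$$(X,U):\mathcal M=[0,1]^m\times\{v\in\mathbb R^\ell:\|v\|_p\le1\}\longrightarrow[0,1]^m\times[0,1]$$
*that carries the uniform law to the uniform law and is smooth on $\{U>0\}$, a set with connected interior. For every admissible $F$, the function $F(X,g(U),w)$ belongs to $\mathcal H^\beta(\mathcal M\times\mathcal T)$.*

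**Lemma 6.** *Let $\Omega$ be a Lipschitz box. In either case there are an admissible map $F$ into $\Omega$ and a positive admissible weight $\varpi$ with the following property, where $h=g(u)$.*

* *In case (P), neither depends on $w$, and $F$ carries $\varpi\,dx\,du$ to Lebesgue measure on $\Omega$.*
* *In case (L), $F$ carries $\varpi\,dx\,du\,dw$ to Lebesgue measure on $\Omega$.*

In case (L), the depth $h$ places far too much mass near the boundary. A displacement of order $w_1w_2$, whose density is logarithmic, spreads this mass out exactly. These two variables account for the $2$ in the critical exponent.

**Theorem 2.** *Let $k>d$. There is $N=N(k,d)$ such that the uniform law $\rho_0$ on $N$ disjoint unit cubes in $\mathbb R^k$ has the following property. If $\mu$ satisfies Assumption 1 with $\alpha\notin\mathbb N$, and*
$$1<\beta\le\alpha+1,\qquad k>\beta(d-1)+\min\{\beta,2\},$$
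*then $T_\#\rho_0=\mu$ for some $T\in\mathcal H^\beta$. For $k=d$, the conclusion holds with $\beta=1$.*

**Proof of Theorem 2.** *Reduction to a smooth density.* Put the origin in the interior of $K$. Extend the density to a positive $\mathcal H^\alpha$ function on a larger ball. By (F3), an $\mathcal H^{\alpha+1}$ diffeomorphism $\Phi_1$ carries $\mu$ to the uniform law on $\Phi_1(K)$. Let $\Phi_2$ be a fine mollification of $\Phi_1$. Near $K$, the map $\Phi=\Phi_2^{-1}\circ\Phi_1$ is an $\mathcal H^{\alpha+1}$ diffeomorphism, as close to the identity in $C^1$ as we wish. It carries $\mu$ to a smooth positive density on $K'=\Phi(K)$, proportional to $\det\nabla\Phi_2$. As $\beta\le\alpha+1$, it suffices to generate this law.

*Reduction to boxes.* Near $\partial K$, the gauge of $K$ is Lipschitz and increases at a definite rate in every direction close to the radial one. Hence $K'$ is star-shaped with a positive Lipschitz radial function. Cut it into a small central cube and the $2d$ radial pieces over the facets of that cube. Each of these $2d+1$ pieces is the image of a Lipschitz box under a smooth diffeomorphism. By (F2), we may arrange that they have equal masses. It remains to generate a smooth positive density $f$ on a Lipschitz box from a fixed number of equally weighted cubes.

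*Generating a box.* If $k=d$, the Lipschitz map $(x,h)\mapsto(x,h+(1-h)\phi(x))$ pulls $f$ back to a positive Lipschitz density on the cube, and (F1) finishes the proof. Otherwise we choose as follows.

* If $d<k\le2d$, use case (P) with $\kappa=k$, and let $\mathcal N=\mathcal M$.
* If $k>2d$, use case (L) with $\kappa=k-2$, and let $\mathcal N=\mathcal M\times\mathcal T$.

In both cases $\ell\ge2$, $\dim\mathcal N=k$, and
$$\gamma^*=\max\{k/d,\ (k-2)/m\}>\beta.$$
Take $\gamma<\gamma^*$ and $\theta<1$ close enough to these limits. Lemmas 5 and 6 give an $\mathcal H^\beta$ map $T_0:\mathcal N\to\Omega$ that carries the density $\varpi\cdot(f\circ T_0)$ to $f$. This density is positive, belongs to $\mathcal H^\beta$, and is smooth on a connected open set of full measure.

The $\|\cdot\|_p$ ball splits into $2\ell+1$ diffeomorphic images of a cube, and $\mathcal T$ splits into three. So $\mathcal N$ splits into a number of curved cubes depending only on $k$ and $d$. Give them equal masses by (F2), apply (F1) on each, and compose with $T_0$. ∎

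**Corollary 2.** *For all $k\ge d\ge2$,*
$$\beta^*(k,d)=\max\Big\{\frac kd,\ \frac{k-2}{d-1}\Big\}.$$
*Under the hypotheses of Theorem 2, an $\mathcal H^\beta$ decoder attains zero loss in (1) with latent law $\rho_0$.*

**Proof of Corollary 2.** The displayed number solves $k=\beta(d-1)+\min\{\beta,2\}$, and the right side increases strictly with $\beta$. Apply Theorems 1 and 2, and take the encoder of Section 3.3. ∎

## 5 Conclusion

On a general convex support, the smoothness of an exact decoder is limited by the boundary even when the density is constant. In equal dimensions, Lipschitz regularity is the most that can be guaranteed on the Hölder scale. Further derivatives require a latent space larger than the input space, and the number of coordinates needed per derivative changes at $k=2d$.

## 6 Future Work

We have not decided the endpoint $\beta=\beta^*$ for $k>d$. The lower bound covers a single latent cube, but the matching construction uses several, and we do not know whether one suffices. We also do not claim that Theorem 1(ii) is sharp for a fixed bump density. Finally, the constant $\zeta$ in Corollary 1 comes from compactness, and its rate of decay in $R$ remains to be found.

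## A Appendix

### Proof of Lemma 1

The function $\psi$ is differentiable at every irrational $u$. Put
$$R_u(r)=\psi(u+r)-\psi(u)-\psi'(u)r\ge0.$$
At $r=2(q_j-u)$, the $j$-th summand alone gives $R_u(r)\ge2^{-j}|r|$. By Baire's theorem, there is a dense set of irrational $u$ for which $0<\pm(q_j-u)<e^{-j^2}$ holds infinitely often for each sign. For these $u$ and every $b>1$, the ratio $R_u(r)/|r|^b$ is unbounded as $r\to0$ from either side.

Call $P=(x,\phi(x))$ rough if every $x_i$ is such a number. For a curve as in the statement,
$$-Cr^b\le h(P+rV)=r\,\nabla h(P)\cdot V-\sum_{i\le m}R_{x_i}(rV_i).$$
Hence $\nabla h(P)\cdot V\ge0$. Equality would force $V_i\ne0$ for some $i\le m$, together with $R_{x_i}(rV_i)\le Cr^b$ for all small $r>0$. This is impossible. ∎

### Proof of Lemma 2

A small grid cube of side $r$ that meets $Z$ has latent mass at least $cr^k$ and is mapped into $\{h\le Cr^b\}$. That layer has $\mu_0$-mass at most $Cr^b$, so there are at most $Cr^{b-k}$ such cubes. By (F4), $T(Z)$ is covered by $Cr^{b-k}$ balls of radius $r^\beta$. ∎

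### Proof of Lemma 3

The coordinates $(x,h)$ preserve volume. If $X(y)\in I$, $h_0(y)\le2t$ and $w\le t$, then $T(y,w)$ has depth at most $Ct$ and lies over the $Ct$-neighbourhood of $I$. This region has mass at most $Ct|I|$. That proves (3), for any box with sides at least $t$.

Take $I_0$ so small that the $\chi_a$ account for all latent mass mapped to small depth over the tripled cube $3I_0$. Then
$$ct|I|\le\mu_0(x\in I,\ h\le t)\le Ct\,\big[\nu(\operatorname{dist}(X,I)\le Ct,\ h_0\le t)+t\big].$$
Dividing by $t$ and letting $t\to0$ proves the last assertion.

For (4), take a $(1/s)$-Lipschitz function $\xi$ with $1_I\le\xi\le1_{3I}$. Since $\mu_0$ is uniform,
$$\int\xi(x)\,\big(1_{\{t<h\le2t\}}-1_{\{h\le t\}}\big)\,d\mu_0=0. \tag{5}$$
Fix $y$ with $h_0(y)\le2t$, and put $f(w)=h(T(y,w))$. Let $\tau_1\le\tau_2\le Ct$ be the first times at which $f\ge t$ and $f\ge2t$. The contribution of this $y$ to (5) is
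$$\chi_a(y,0)\,\xi(X(y))\,(\tau_2-2\tau_1)+O(t^2/s).$$
It vanishes unless $X(y)$ is within $Ct$ of $3I$. The argument for (3) bounds the Lebesgue measure of these $y$ by $C|I|$.

If $h_0>t$, then $\tau_1=0$ and $\tau_2-2\tau_1\ge0$. If $h_0\le t$, use
$$T(y,0)+T(y,2\tau_1)=2T(y,\tau_1)+O(t^b)$$
and the concavity of $h$ to get $f(2\tau_1)\le2t-h_0+Ct^b$. Since $f(\tau_2)=2t$ and $f$ increases at a rate between $c$ and $C$,
$$\tau_2-2\tau_1\ge ch_0-Ct^b.$$
Inserting these bounds in (5) gives
$$t\,\nu(X\in I,\ t/2<h_0\le t)\le C|I|\,(t^b+t^2/s).$$
Divide by $t$ and sum over $t,t/2,t/4,\dots$ to obtain (4). ∎

### Proof of Lemma 4

The last assertion of Lemma 3 provides a cube $Y$ in the relative interior of a facet with $\nu\ge c\,dy$, $X(Y)\subset I_0$ and $|F|>0$.

Let $y'\in F$, and let $L\ge h$ be an affine function vanishing at $T(y',0)$. The nonnegative function $L(T(\cdot,0))$ has an interior minimum at $y'$, so its gradient vanishes there. Hence
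$$h_0(y)\le L(T(y,0))\le C|y-y'|^b.$$
If $X_i(y')$ is a rational $q$, two choices of $L$ differ by a nonzero multiple of $x_i-q$. Therefore
$$y'\in F,\ X_i(y')\in\mathbb Q\quad\Longrightarrow\quad\nabla X_i(y')=0. \tag{6}$$

Suppose that $F\cap\{\nabla X_i\ne0\}$ has positive measure. Near a density point, take $C^1$ product coordinates $(u,v)$ with $u=X_i$. When $k=2$, the variable $v$ ranges over a single point of mass one. By pigeonholing, for every small $s$ there is a rational $q$, bounded away from the ends of the $u$-interval, such that
$$|F\cap\{|u-q|\le s\}|\ge cs$$
within this chart. Let $\operatorname{gap}(v)$ be the distance from $q$ to $\{u:(u,v)\in F\}$. It is positive by (6), and $|\{v:\operatorname{gap}(v)\le s\}|\ge c$.

If $r<\operatorname{gap}(v)\le2r$, then $0<h_0(u,v)\le Cr^b$ for all $|u-q|\le r$. Apply (4) to a slab of thickness $2r$ around $x_i=q$, with $t=Cr^b$. This gives
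$$r\,|\{v:r<\operatorname{gap}(v)\le2r\}|\le Cr\,(r^{b(b-1)}+r^{b-1}).$$
Divide by $r$ and sum over $r=s/2,s/4,\dots$. We get $c\le Cs^{b-1}$, which is false for small $s$. ∎

### Proof of Lemma 5

Fix an integer $J$ with $\theta(1-\beta/J)>\beta/\gamma$. Only derivatives of orders $1\le a\le J$ are considered.

*Step 1: one fold.* Let $0<q<q'<1$ and $0<\varepsilon\le1$. Choose a smooth nondecreasing $\omega:\mathbb R\to[0,1]$, equal to $0$ below $-q'$ and to $1$ above $q'$, whose derivative equals its maximum $A$ throughout $[-q,q]$. Then $\omega([-q,q])\subset[\eta_0,1-\eta_0]$ for some $\eta_0>0$.

Choose a smooth, even, $2$-periodic $P$ such that $G=1+P''$ is nonnegative and supported at distance less than $\eta_0$ from $2\mathbb Z$. For $0\le\lambda\le(1-\varepsilon)/A$, define the generating function
$$S(\xi,V)=\xi V+\tfrac\lambda2\big[P(\xi+\omega(V))-P(\xi-\omega(V))\big].$$
With $G_\pm=G(\xi\pm\omega(V))$, its mixed derivative is
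$$\sigma:=S_{\xi V}=1-\lambda\omega'+\tfrac12\lambda\omega'(G_++G_-)\ge\varepsilon.$$
The relations $v=S_\xi$ and $\Xi=S_V$ therefore define a diffeomorphism $(\xi,v)\mapsto(\Xi,V)$. It preserves area, because $(\xi,v)$ and $(\Xi,V)$ both have Jacobian $\sigma$ as functions of $(\xi,V)$. It is the identity for $|v|\ge q'$ and for $\lambda=0$. It preserves each vertical line with $\xi\in\mathbb Z$, since $P'$ is odd about every integer. Its derivatives of order $a$, including those in $\lambda$, are $O(\varepsilon^{-2a})$.

Now take $\lambda=(1-\varepsilon)/A$ and $|V|\le q$. Then $G_+G_-=0$, and so
$$S_{VV}=A^2S_{\xi\xi},\qquad \sigma=\varepsilon+A|S_{\xi\xi}|,\qquad \sigma^2-S_{\xi\xi}S_{VV}=\varepsilon(2\sigma-\varepsilon).$$
From
$$dV=\frac{dv-S_{\xi\xi}\,d\xi}{\sigma},\qquad d\Xi=\frac{S_{VV}\,dv+(\sigma^2-S_{\xi\xi}S_{VV})\,d\xi}{\sigma},$$
we obtain
$$|\partial_\xi\Xi|\le2\varepsilon,\quad|\partial_v\Xi|\le A,\quad|\partial_\xi V|\le1/A,\quad|\partial_vV|\le1/\varepsilon. \tag{7}$$

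*Step 2: folding all coordinates.* Fix $q=q_0<q_1<\dots<q_{m\ell}<1$ and an integer $\Lambda\ge1$. On $\mathbb R^m\times\mathbb R^\ell$, perform one fold with $\varepsilon=1/\Lambda$ in each plane $(\xi_i,v_{i'})$.

For the $r$-th fold counted from the end, use $(q_{r-1},q_r)$ as $(q,q')$. Let $\lambda$ be $(1-\varepsilon)/A$ times a cutoff in the other $v$-coordinates, equal to one on the cube of half-width $q_{r-1}$ and supported in that of half-width $q_r$. If $\xi_i$ and $v_{i'}$ have already been folded $e$ and $e'$ times, measure $\xi_i$ in units of $\Lambda^{-e-e'-1}$.

If the final output has $\|V\|_\infty\le q$, then (7) applies at every fold. It turns gradient bounds $C\Lambda^{-e}$ and $C\Lambda^{e'}$ for the two coordinates into $C\Lambda^{-e-1}$ and $C\Lambda^{e'+1}$. The composition $\Psi_\Lambda=(\Xi,V)$ thus satisfies
$$|\nabla\Xi|\le C\Lambda^{-\ell},\qquad|\nabla V|\le C\Lambda^m\qquad\text{on }\{\|V\|_\infty\le q\}. \tag{8}$$
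It preserves volume, keeps $\xi$ in its unit lattice cube, and is the identity unless $\|v\|_\infty<1$. Everywhere, its derivatives are at most $C\Lambda^{e_0}$. The exponent $e_0$, like $e_1$ and $e_2$ below, depends only on $J,m,\ell$ and not on $q$.

*Step 3: iteration.* Take $u_0$ so small that $[-u_0,u_0]^\ell$ lies inside the Euclidean unit ball. Choose the scales as follows.

* In case (P), let $q=1/2$, $p=2$, $u_j=u_02^{-j^2}$ and $\delta_j=2^{-\ell j^2}$.
* In case (L), let $u_j=u_0q^j$ and $1/\delta_j=\lceil\exp(u_j^{-\ell})\rceil$, with $q$ and $p$ to be chosen.

Put $A_j=\delta_j/\delta_{j+1}$, $B_j=u_j/u_{j+1}$ and $\Lambda_j=\lceil(A_j/B_j)^{1/\kappa}\rceil$. Starting from the identity, define volume-preserving diffeomorphisms $(X_j,V_j)$ of $\mathcal M$ by
$$(X_{j+1}/\delta_j,\ V_{j+1}/u_j)=\Psi_{\Lambda_j}(Z_j),\qquad Z_j=(X_j/\delta_j,\ V_j/u_j).$$

The sets $\mathcal C_j=\{\|V_j\|_\infty\le u_j\}$ decrease, their volumes tend to zero, and from stage $j$ onwards nothing changes outside $\mathcal C_j$. The increments of $X_j$ and $V_j$ are $O(\delta_j)$ and $O(u_j)$, so the maps converge uniformly to some $(X,V)$. The limit is a volume-preserving diffeomorphism from $\{V\ne0\}$, which has full measure, onto $\mathcal M\setminus\{v=0\}$. Set $U=\|V\|_p^\ell$. All assertions except the last now follow.

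On $\mathcal C_{j+1}$, the map taking $Z_j$ to $Z_{j+1}$ has derivative at most
$$L_j=CA_j^{m/\kappa}B_j^{\ell/\kappa}$$
by (8). Its higher derivatives are at most $C(A_jB_j)^{e_1}$. Let
$$M_{a,j}=(L_0\cdots L_{j-1})^{-a}\sup_{\mathcal C_j}|\nabla^aZ_j|.$$
The chain rule gives $M_{1,j+1}\le M_{1,j}$ and, for $a\ge2$,
$$M_{a,j+1}\le M_{a,j}+C(A_jB_j)^{e_1}\big(1+\max_{a'<a}M_{a',j}\big)^a.$$
By induction on $a$, each $M_{a,j}$ is bounded by a constant times a fixed power of $(j+1)A_jB_j$. Composing once more with $\Psi_{\Lambda_j}$, we find on $\mathcal C_j$ that
$$|\nabla^a(X_{j+1}/\delta_j,\ V_{j+1}/u_j)|\le C^{j+1}(A_jB_j)^{e_2}(\delta_j^mu_j^\ell)^{-a/\kappa}. \tag{9}$$

*Step 4: smooth approximations.* Let $h=g(U)$ and fix $\epsilon>0$.

In case (P), $u_j^\ell$ is a constant multiple of $\delta_j$, while $C^j$, $A_j$ and $B_j$ are all $\delta_j^{-o(1)}$. In case (L), $C^j$ and $1/u_j$ are $\delta_j^{-o(1)}$, and $A_j\le C\delta_j^{1-q^{-\ell}}$. In both cases
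$$u_{j+1}^\ell\le U\le\ell^{\ell/p}u_j^\ell\qquad\text{on }\mathcal C_j\setminus\mathcal C_{j+1}.$$
In case (L), take $q$ close to one and $p$ large. Then, in both cases:

* the right side of (9) is at most $C\delta_j^{-a/\gamma^*-\epsilon}$;
* $\delta_{j+1}\ge c\delta_j^{1+\epsilon}$;
* on $\mathcal C_j\setminus\mathcal C_{j+1}$ we have $c\delta_j^{1+\epsilon}\le h\le C\delta_j^{1-\epsilon}$, and the derivatives of $\log h$ with respect to $V/u_j$ are at most $C\delta_j^{-\epsilon}$.

Since $\gamma<\gamma^*$, a small enough $\epsilon$ gives
$$|\nabla^a(X,h)|\le Ch^{1-a/\gamma}\qquad\text{on }\{h>0\}.$$

For small $\delta$, choose $j$ with $\delta_{j+1}\le\delta<\delta_j$. Put $X^\delta=X_{j+1}$ and $h^\delta=\delta\,\tau(h/\delta)$, where $\tau$ is smooth and nondecreasing, equals $1$ on $[0,1/2]$, and is the identity on $[2,\infty)$. These maps are smooth on all of $\mathcal M$, and $h^\delta$ is comparable to $h+\delta$. Apply the bounds above on $\mathcal C_j$ and on each earlier shell for $X^\delta$, and on $\{h\ge\delta/2\}$ for $h^\delta$. They yield
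$$|(X^\delta,h^\delta)-(X,h)|\le C\delta,\qquad|\nabla^a(X^\delta,h^\delta)|\le Ch^\delta\,\delta^{-a/\gamma}. \tag{10}$$

*Step 5: interpolation.* For admissible $F$, let $f_\delta=F(X^\delta,h^\delta,w)$. In the chain rule, each factor $1/h^\delta$ from a derivative of $F$ in $(x,h)$ is cancelled by a factor $h^\delta$ from (10). Hence
$$\|f_\delta\|_{C^J}\le C\delta^{-J/\gamma},\qquad\|f_\delta-f_{\delta/2}\|_\infty\le C\delta^\theta.$$
Interpolation on the convex domain $\mathcal M\times\mathcal T$ gives
$$\|f_\delta-f_{\delta/2}\|_{\mathcal H^\beta}\le C\delta^{\theta(1-\beta/J)-\beta/\gamma}.$$
The exponent is positive. So $f_\delta$ converges in $\mathcal H^\beta$ along dyadic $\delta$, and its limit is $F(X,h,w)$. ∎

### Proof of Lemma 6

Extend $\phi$ to $\mathbb R^m$ by even reflections in the faces of the cube, and let $\phi_r=e^{r^2\Delta}\phi$ be its heat regularization. For a small fixed $\epsilon>0$, put
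$$\Sigma(x,h)=h+(1-h)\phi_{\epsilon h}(x).$$
Then $\Sigma(x,0)=\phi(x)$ and $\Sigma(x,1)=1$. Since $\phi$ is Lipschitz,
$$\partial_h\Sigma=1-\phi(x)+O(\epsilon),\qquad|\nabla^a\Sigma|\le C_ah^{1-a}\quad(a\ge1).$$
Choose $\epsilon$ so that, for every $x$,
$$\inf_h\partial_h\Sigma-\theta\sup_h\partial_h\Sigma\ge c>0. \tag{11}$$
Let $H(x,\cdot)$ be the inverse of $\Sigma(x,\cdot)$.

*Case (P).* Write $\partial_h\Sigma=\varpi+\operatorname{div}_xY$, where
$$\varpi=1-\phi_{\epsilon h},\qquad Y=2\epsilon^2h(1-h)\nabla_x\phi_{\epsilon h}.$$
The field $Y$ is tangent to the faces of the cube, by reflection. For fixed $h$, let $\Theta(\cdot,h)$ be the time-one flow of
$$-Y/(\varpi+\tau\operatorname{div}_xY),\qquad0\le\tau\le1.$$
By the continuity equation, it carries $\varpi\,dx$ to $\partial_h\Sigma\,dx$. Therefore $F=(\Theta,\Sigma(\Theta,h))$ carries $\varpi\,dx\,dh$ to Lebesgue measure on $\Omega$.

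The vector field has derivatives $O(h^{1-a})$ of every order $a\ge0$. After rescaling $(x,h)$ by the local value of $h$, these are bounded, and hence so are the derivatives of its flow. Thus $|\nabla^aF|\le C_ah^{1-a}$ for $a\ge1$. Both $F$ and $\varpi$ are admissible.

*Case (L): construction.* Put $s=\Sigma(x,h)$ and $v=(1-s)w_1$. For $h>0$, define $\eta\in[h,1]$ by
$$\Sigma(x,\eta)-s-v\eta^\theta=0. \tag{12}$$
At a solution, $v\eta^\theta\le\eta\sup_h\partial_h\Sigma$. So $v\le C\eta^{1-\theta}$, and by (11) the $\eta$-derivative of the left side of (12) is at least $c$. It follows that $\eta\mapsto(\Sigma(x,\eta)-s)\eta^{-\theta}$ increases from $0$ to $1-s$ on $[h,1]$. Thus $\eta$ is well defined, and $\eta=1$ exactly when $v=1-s$. Define
$$Q=\frac{1-\eta^\theta}{1-s-v},\qquad t=s+v\eta^\theta+(1-s)^2Q\,w_1w_2,$$
$$F=(x,t),\qquad \varpi=\frac{(1-s)^2Q}{\theta}\;\frac{d}{du}\frac1{\log(1/g(u))}.$$

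*Case (L): admissibility.* In (12), rescale $x,s,\eta$ and the equation by the local value of $\eta$, and rescale $v$ by $\eta^{1-\theta}$. All derivatives of the equation become bounded, and its $\eta$-derivative stays at least $c$. Implicit differentiation gives
$$|\nabla^a_{x,s}\partial_v^e\eta|\le C_{a,e}\,\eta^{1-a-e(1-\theta)}.$$
In particular $\eta$ is Lipschitz and extends to $h=0$. Since $\eta\ge h$ and $1-\theta\le1/\gamma$, the function $\eta^\theta$ is admissible. So are $s$ and $v$, and so is any smooth function of admissible functions.

Away from $s+v=1$, this shows that $Q$ is admissible and positive. Near $s+v=1$, the value $\eta$ is close to one and is a smooth function of $(x,s,v)$ with $\partial_v\eta>0$. There $Q$ is a smooth positive function of $(x,s,v)$.

The last factor of $\varpi$, as a function of $h$, equals $1$ near $h=0$ and is smooth and positive on $(0,1)$. It has a double pole at $h=1$, which is cancelled by $(1-s)^2=(1-h)^2(1-\phi_{\epsilon h})^2$. Hence $F$ and $\varpi$ are admissible, and $\varpi>0$.

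*Case (L): the image measure.* Fix $x$ and $h\in(0,1)$. As $w_2$ runs over $[0,1-w_1]$, the value $t$ runs linearly over $[\Sigma(x,\eta),\,s+v]$. Moreover,
$$(1-s)^2Q\,dw_1\,dw_2=\frac{dv\,dt}{v}.$$
By (12), a given $t\in(s,1)$ is attained exactly when
$$t-s\le v\le(t-s)H(x,t)^{-\theta}.$$
Integrating $dv/v$ over this range gives $\theta\log(1/H(x,t))$, which does not depend on $s$. Finally, $s<t$ means $g(u)<H(x,t)$. The density of the image measure at $(x,t)$ is therefore
$$\log\frac1{H(x,t)}\int_{\{g(u)<H(x,t)\}}d\Big(\frac1{\log(1/g(u))}\Big)=1.\qquad∎$$

### Proof of Corollary 1

(i) By the triangle inequality and a maximal coupling, the left side is at least $W_1(D_\#\rho,\mu_0)$. Suppose this tends to zero along a sequence of decoders. By Arzelà–Ascoli, a subsequence of the maps $D\circ\Psi_i$ converges uniformly to $\mathcal H^\beta$ maps that generate $\mu_0$ from a disjoint union of cubes. This contradicts Theorem 1.

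(ii) Consider the bodies generated by mixtures of $N$ maps on $[0,1]^k$, each of norm at most $N$. The same compactness argument shows that they form a closed set. It remains to show that this set has empty interior.

The proof of Theorem 1 is affinely invariant and uses only a neighbourhood of an arbitrarily small open piece of $\Gamma$. Given any convex body, cut off a thin cap along a flattened affine copy of $\Gamma$. The resulting convex body is as close to the given one as we wish and contains such a piece in its boundary. It therefore cannot be generated. Taking the union over $N$ completes the proof. ∎
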